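# Proving Natural Spectral Properties of a Quantum State is as Hard as Learning the State

Claude

*Autonomous unpublished manuscript*

## Abstract

A laboratory holds copies of an unknown $d$-dimensional quantum state. It wants to convince a skeptical client, who holds fewer copies, that the state has some property. Learning the state takes $\Theta(d^2)$ copies, whereas many properties can be tested with polynomially fewer. Can the laboratory produce a useful proof without paying the cost of learning?

We show that it cannot for *any* unitarily invariant property whose members have all eigenvalues $O(1/d)$, at constant distance. For all constants $\varepsilon,\eta>0$, a proof system for distance $\varepsilon$ whose honest prover uses $o(d^2)$ copies yields a stand-alone tester for distance $\varepsilon+\eta$. The tester uses only a constant factor more copies than the verifier. This holds with quantum messages and any number of rounds. The threshold is optimal: with a prover using $O(d^2)$ copies, every property can be verified with $O(d)$ copies.

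The method also handles natural properties with no eigenvalue bound. At small constant distance, testing whether a state is a normalized projector takes $\Theta(d^{4/3})$ copies, and any verifier using $o(d^{4/3})$ copies needs a prover with $\Omega(d^2)$. For verifying that the rank is at most $d/2$, the verifier's cost falls from $d^{2-o(1)}$ to $O(1)$ as the prover's budget grows from $o(d^2)$ to $O(d^2)$.

## 1 Introduction

Interactive proofs let a verifier with little data check the statistical claims of an untrusted party with more. For classical distributions this subject was opened by Chiesa and Gur [CG18]. Herman and Rothblum [HR22, HR23] showed that every label-invariant property over $[N]$ can be verified with $\widetilde O(\sqrt N)$ samples. Their honest prover essentially learns the distribution, even when the property is much cheaper to test.

One would prefer *doubly-sublinear* proofs [AGR25], in which the verifier pays less than the cost of testing and the prover pays less than the cost of learning. Such proofs exist for some distribution problems [GR25, GHR25]. However, Herman and Rothblum [HR25] ruled them out for uniformity over a subset, for collision probabilities, and for several related properties.

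We take up this question for quantum states, where the data are copies of a $d\times d$ density matrix $\rho$. The counterparts of label-invariant properties are the *spectral* properties, which depend only on the eigenvalues [OW15]. They include purity, rank and the entropies. Learning $\rho$ to constant trace distance, known as tomography, takes $\Theta(d^2)$ copies [OW16, HHJ+17].

The classical obstruction is that a prover with $o(N)$ samples has not seen most of the domain. This reasoning appears to stop at $o(d)$ copies, below the cost of testing even whether $\rho=I/d$ [OW15]. A prover with $d^{1.9}$ copies can accurately learn the outcome distribution of a measurement in any one basis. It can also send its copies to the verifier unmeasured, to be measured jointly with the verifier's own. We show that, for a broad class of properties, such a prover is nevertheless of no use.

### 1.1 Our Results

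In a *$(t,s)$-proof system* the honest prover has $t$ copies and the verifier has $s$ copies (Definition 3.2). Computation and quantum communication are unrestricted. Distance parameters are constants.

We begin with the quantum version of uniformity over a subset. Call a state *flat* if it equals $P/\operatorname{Tr}P$ for an orthogonal projector $P$ of any rank.

**Theorem 1.1** (Proving flatness). *Fix $0<\varepsilon<1/24$. Flatness can be tested at distance $\varepsilon$ with $O(d^{4/3})$ copies. Every $(t,s)$-proof system for it satisfies at least one of the following:*

- *$s=\Omega(d^{4/3})$, the cost of testing.*
- *$t=\Omega(d^2)$, the cost of tomography.*

**A lower bound for all bounded spectral properties.** Call a state *$C$-bounded* if its eigenvalues are at most $C/d$. Call a property $C$-bounded if all its members are. States far from the property are unrestricted. Our main result covers every bounded spectral property.

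**Theorem 1.2** (Eliminating the prover). *For all $C\ge1$ and $\varepsilon,\eta>0$ there is $c>0$ such that the following holds for every $d$ and every $C$-bounded spectral property $\Pi$ of $d$-dimensional states. If $\Pi$ has a $(t,s)$-proof system for distance $\varepsilon$ with $t\le cd^2$, then it has a tester for distance $\varepsilon+\eta$ that uses at most $s/c$ copies.*

**On the hypotheses of Theorem 1.2.** The general classical theorem of [HR25] makes the same boundedness assumption. It also requires the property to consist of one distribution up to relabeling, and to decompose into smaller copies of itself. Theorem 1.2 needs neither requirement. Boundedness cannot simply be dropped (Remark 4.12). The constant $c$ comes from a compactness argument, and we make no claim about subconstant distances.

Next we consider the quantum version of the $k$-collision probability.

**Theorem 1.3** (Proving a moment bound). *Fix an integer $k\ge2$ and $\alpha>1$. For every sufficiently small constant $\varepsilon$, the property $\operatorname{Tr}\rho^k\le\alpha d^{1-k}$ can be tested at distance $\varepsilon$ with $O(d^{2-2/k})$ copies. Every $(t,s)$-proof system for it has $s=\Omega(d^{2-2/k})$ or $t=\Omega(d^2)$.*

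**Lower bounds for hard properties.** For estimation problems, a verifier that is polynomially cheaper than tomography forces the prover to pay the full price.

**Theorem 1.4.** *Fix $\gamma>0$. Every $(t,s)$-proof system for any of the following problems has $s=\Omega(d^{2-\gamma})$ or $t=\Omega(d^2)$, with constants depending on $\gamma$ and the problem.*

1. *Entropy: accept if the von Neumann entropy is at least $\log d-a$, and reject if it is at most $\log d-b$. Here $0<a<b$ are constants.*
2. *Rank: accept if the rank is at most $ad$, and reject states that are $b$-far from having such rank. Here $a,b>0$ are constants with $a+b<1$.*
3. *Distance to a spectral property $\Pi$: accept at distance at most $a$, and reject at distance at least $b$. Here $0<a<b$ are constants. We assume that, for some constants $C$ and $b'>b$ and all large $d$, some $C$-bounded state is in $\Pi$ and another is $b'$-far from it.*

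Item 3 includes the distance to the maximally mixed state $I/d$, for all $0<a<b<1$.

**Comparison to known proof systems.** The bound on the prover is tight in all four theorems. This follows from a direct combination of tomography [OW16] and state certification [BOW19].

**Proposition 1.5.** *At any constant distance, every property has an $(O(d^2),O(d))$-proof system with one classical message. Every upper bound on the rank has an $(O(d^2),O(1))$-proof system.*

**A consequence for testing.** Pelecanos, Tan, Tang and Wright [PTTW25] predicted, with numerical support, a cost of $\Theta(d^{2-2/k})$ for distinguishing certain spectra that first differ in the $k$-th moment. Our argument gives this rate for every pair of spectra obtained by repeating fixed blocks.

**Corollary 1.6.** *Fix probability vectors $x,y\in\mathbb R^h$ whose power sums first differ at order $k$. For $d$ divisible by $h$, distinguishing states with the spectrum of $\operatorname{diag}(x)\otimes\frac hdI_{d/h}$ from states with the spectrum of $\operatorname{diag}(y)\otimes\frac hdI_{d/h}$ takes $\Theta(d^{2-2/k})$ copies.*

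**Other lower bounds for quantum states.** A $(t,s)$-proof system gives a tester with $t+s$ copies. To our knowledge, this was the only available way to bound the prover for these problems.

For moment estimation that route stops at $d^{2-2/k}$, the tight bound of Acharya, Issa, Shende and Wagner [AISW20]. For entropy and rank, Fanizza, O'Donnell and Wadhwa [FOW26] prove testing lower bounds of $\Omega(d^{2-\gamma})$. Wang [Wan26] obtains $d^2/\operatorname{polylog}d$ for spectrum and trace-distance estimation. Thus Theorems 1.1 and 1.3 separate proving from testing polynomially, while Theorem 1.4 removes a subpolynomial loss.

Caro et al. [CEH+24] study whether an unrestricted prover can help a verifier with limited quantum resources. Jeronimo et al. [JMSW24] compare classical and quantum proofs in property testing. Our concern is the number of copies that the *honest prover* needs.

## 2 Technical Overview

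**The canonical protocol.** As in [HR25], we may assume that the prover hands all its data to the verifier. The verifier then makes one measurement on $t+s$ registers, and we may take it to be invariant under simultaneous rotations. We also follow their plan of confining the prover's data to a part of the instance that is left unchanged. Carrying out this plan for states requires different tools.

**The prover's copies fit in a small subspace.** The state $\rho^{\otimes t}$ may have full rank. Nevertheless, it is close to a mixture of entangled states, each supported on $W^{\otimes t}$ for some subspace $W$ of dimension $O(\sqrt t)$. The reason is that a typical Young diagram in its Schur–Weyl decomposition has $O(\sqrt t)$ rows. The number of rows plays the role of the number of distinct elements in a classical sample. The square root is why the threshold is $d^2$.

We fix one component $\tau$ of this mixture that the verifier tends to accept. The cheating prover will send $\tau$. If $t=o(d^2)$, then $\dim W=o(d)$, and the verifier's remaining test is invariant under all rotations of $W^\perp$.

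**What such a test can see.** We now change the verifier's state while keeping $\tau$ fixed. The subspace $W$ need not be invariant under $\rho$, so we protect the larger Krylov space spanned by $W,\rho W,\dots,\rho^{3k}W$.

Put $\zeta=2\sqrt s/d$. Consider a perturbation of constant rank and norm $O(1/d)$ that avoids the protected space. We show that the acceptance probability changes at rate $O(\zeta)$ in this direction. If the perturbation also preserves the first $k-1$ moments, the rate is only $O(\zeta^k)$.

The proof differentiates the invariance of the test, which gives what physicists call Ward identities. Each application trades a derivative for a moment term and a derivative of the next order. The new derivative can be averaged over $\Omega(d)$ orthogonal directions, and this gains a factor $\zeta$.

**Walking to a no-instance.** We remove the unprotected dimensions one at a time and fill them with the eigenvalues of a no-instance having the same first $k-1$ moments. A constant number of reserved eigenvalues absorb the rounding errors, so the moments stay exactly constant. The walk has at most $d$ steps. It therefore changes the acceptance probability by $O(d\zeta^k)$, which is $o(1)$ when $s=o(d^{2-2/k})$.

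### 2.1 Extending the Lower Bound to All Bounded Properties

Given a bounded spectral property, let $k$ be the least order at which moments separate its members from far states. Estimating these moments gives a tester with $O(d^{2-2/k})$ copies. By minimality, some member and some far state nearly agree in their first $k-1$ moments. The walk above then shows that a prover with $o(d^2)$ copies cannot improve on this tester. Using moments for both bounds follows the classical theory of symmetric properties [RRSS09, Val11].

## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for the Frobenius norm. The trace distance is $\delta_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

**Definition 3.1.** A *property* is a set of $d$-dimensional states, or a sequence of such sets indexed by $d$. It is *spectral* if it is closed under unitary conjugation. A state is *$\varepsilon$-far* from it if its trace distance from every member is at least $\varepsilon$.

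**Definition 3.2** (Proof system). A *$(t,s)$-proof system* for a promise problem $(\mathtt{YES},\mathtt{NO})$ consists of an honest prover given $\rho^{\otimes t}$ and a verifier given $\rho^{\otimes s}$. They may exchange quantum messages and share entanglement that is independent of $\rho$.

- **Completeness.** If $\rho\in\mathtt{YES}$, the verifier accepts the honest prover with probability at least $2/3$.
- **Soundness.** If $\rho\in\mathtt{NO}$, it accepts any prover, even one that knows $\rho$, with probability at most $1/3$.

For a property at distance $\varepsilon$, $\mathtt{NO}$ is the set of $\varepsilon$-far states. A *tester* is a verifier with no prover.

The statement "$s=\Omega(q)$ or $t=\Omega(d^2)$" means that for some $c>0$ and all large $d$, every proof system has $s\ge cq$ or $t\ge cd^2$. To prove it, it suffices to rule out $s=o(q)$ and $t=o(d^2)$ along any infinite set of dimensions.

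**Definition 3.3.** The *spectral measure* $\mu_\rho$ is the uniform distribution on the $d$ eigenvalues of $d\rho$. For a measure $\mu$, put $m_j(\mu)=\int x^j\,d\mu$. We abbreviate $m_j(\rho)=m_j(\mu_\rho)=d^{j-1}\operatorname{Tr}\rho^j$.

All measures live on $[0,\infty)$, and $\to$ denotes weak convergence. Weak convergence is metrized by the Prokhorov distance, which is at most the total variation distance. If the means also converge, then convergence holds in the Wasserstein distance $W_1$.

Mirsky's inequality [Bha97] says that aligning sorted eigenvalues minimizes trace distance. Hence

$$\min_U\delta_{\rm tr}(\rho,U\sigma U^*)=\tfrac12W_1(\mu_\rho,\mu_\sigma)=\int_0^\infty\big(\mu_\rho(x,\infty)-\mu_\sigma(x,\infty)\big)_+\,dx.\tag{1}$$

Every compactly supported probability measure $\mu$ of mean one is the limit of the spectral measures of $O(1)$-bounded states: take $d$ evenly spaced quantiles and normalize. We call these states the *discretizations* of $\mu$. Their fraction of zero eigenvalues tends to $\mu(\{0\})$.

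**Fact 3.4** ([AISW20, Theorem 1]). *For a fixed integer $j\ge2$, $O(d^{2-2/j})$ copies suffice to estimate $\operatorname{Tr}\rho^j$ with any constant relative error and any constant failure probability.*

**Fact 3.5** (Schur–Weyl duality and RSK; see [OW15, Wri16]). *Under the joint action of $S_t\times U(d)$, the space $(\mathbb C^d)^{\otimes t}$ splits into inequivalent irreducible subspaces, one for each partition $\lambda$ of $t$ with at most $d$ rows. Their projectors $E_\lambda$ are the $S_t$-isotypic projectors, and so commute with every $X^{\otimes t}$. If $\lambda$ is drawn with probability $\operatorname{Tr}(E_\lambda\rho^{\otimes t})$, its number of rows is distributed as the length of the longest strictly decreasing subsequence of $t$ independent letters drawn from the spectrum of $\rho$.*

## 4 Formal Proof: Copy Lower Bound from Matching Moments

**Definition 4.1.** Let $k\ge2$, and let $\mu,\nu$ be probability measures with $\mu$ compactly supported. We say that $\nu$ *imitates $\mu$ below order $k$* if $\nu\ne\mu$, $m_j(\nu)=m_j(\mu)$ for $j\le k-2$, and $m_{k-1}(\nu)\le m_{k-1}(\mu)$.

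The last inequality allows part of the top moment to be lost in a weak limit.

**Theorem 4.2** (Main technical theorem). *Let $\nu$ imitate $\mu$ below order $k$, and fix $C\ge1$. Let $\mathtt{YES}_d$ and $\mathtt{NO}_d$ be spectral, for $d$ in an infinite set. Assume that:*

1. *There are $C$-bounded states $\rho_d\in\mathtt{YES}_d$ with $\mu_{\rho_d}\to\mu$.*
2. *Every sequence of states $\sigma_d$ with $\mu_{\sigma_d}\to\nu$ satisfies $\sigma_d\in\mathtt{NO}_d$ for all large $d$.*

*Then these problems have no $(t,s)$-proof systems with $t=o(d^2)$ and $s=o(d^{2-2/k})$.*

Suppose such proof systems exist. By adding unused copies, assume $t\ge1$ and $s\to\infty$. We usually omit the subscript $d$. Set

$$L=3k,\qquad \zeta=2\sqrt s/d,\qquad\text{so that}\quad\zeta^k=o(1/d).$$

**Claim 4.3** (Canonical form). *There is an operator $0\preceq A\preceq I$ on $t+s$ registers, commuting with $U^{\otimes(t+s)}$ for every unitary $U$, such that:*

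- *$\operatorname{Tr}(A\rho^{\otimes(t+s)})\ge2/3$ for all $\rho\in\mathtt{YES}$.*
- *$\operatorname{Tr}(A(\tau\otimes\sigma^{\otimes s}))\le1/3$ for all $\sigma\in\mathtt{NO}$ and all states $\tau$ on $t$ registers.*

*Proof.* The honest interaction is a two-outcome measurement of the $t+s$ input registers. Let $A_0$ be its accepting operator. Running the honest strategy on a forged input $\tau$ is a legal cheating strategy, so $A_0$ satisfies both inequalities. Since the problem is spectral, both survive averaging $A_0$ over conjugation by $U^{\otimes(t+s)}$. ∎

**Claim 4.4** (The prover's copies fit in a small subspace). *For every state $\rho$ and $t\ge1$, the state $\rho^{\otimes t}$ is within trace distance $0.01$ of a mixture of states, each supported on $W^{\otimes t}$ for some subspace $W$ of dimension at most $R=\lceil6\sqrt t\rceil$.*

*Proof.* Assume $R<d$, since otherwise the claim is trivial. Let $\Lambda$ be the set of partitions of $t$ with at most $R$ rows, and put $E=\sum_{\lambda\in\Lambda}E_\lambda$. Any $R$ independent, identically distributed letters are strictly decreasing with probability at most $1/R!$. Fact 3.5 and the usual union bound give

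$$1-\operatorname{Tr}(E\rho^{\otimes t})\le\binom tR\frac1{R!}\le\Big(\frac{e^2t}{R^2}\Big)^R<0.01.$$

Let $P$ be a Haar-random projector of rank $R$. The operator $\mathbb E[P^{\otimes t}]$ commutes with both group actions, so it equals $\sum_\lambda c_\lambda E_\lambda$. Every $\lambda\in\Lambda$ occurs in $(\mathbb C^R)^{\otimes t}$, so $c_\lambda>0$ for these $\lambda$. Therefore

$$E\rho^{\otimes t}=\mathbb E_P\sum_{\lambda\in\Lambda}c_\lambda^{-1}(\rho^{1/2}P)^{\otimes t}E_\lambda(P\rho^{1/2})^{\otimes t}.$$

Each summand is positive semidefinite and supported on $W^{\otimes t}$, where $W$ is the range of $\rho^{1/2}P$. Normalizing proves the claim. ∎

Haar-random projectors and random dimension reduction are used for other purposes in [FOW26, LT26].

Apply the two claims to $\rho=\rho_d$. We obtain a subspace $W$ of dimension $o(d)$ and a state $\tau$ on $W^{\otimes t}$ such that

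$$\operatorname{acc}(\sigma):=\operatorname{Tr}(A(\tau\otimes\sigma^{\otimes s}))$$

is at least $0.65$ at $\rho$, and at most $1/3$ on $\mathtt{NO}$. Let $A'$ be the partial trace of $A(\tau\otimes I)$ over the prover's registers. Then $\operatorname{acc}(\sigma)=\operatorname{Tr}(A'\sigma^{\otimes s})$ and $0\preceq A'\preceq I$. A unitary $U$ that fixes $W$ pointwise also fixes $\tau$, so $A'$ commutes with $U^{\otimes s}$.

**Poissonization.** Put $r=4s/d=\zeta^2d$. Define operators on $n$ registers by $A_n=A'\otimes I$ for $n\ge s$, and $A_n=0$ for $n<s$. For any complex $d\times d$ matrix $X$, let

$$f(X)=e^{-r\operatorname{Tr}X}\sum_{n\ge0}\frac{r^n}{n!}\operatorname{Tr}(A_nX^{\otimes n}),\qquad g(X)=f(X+d^{-2}I).$$

These functions are entire. For $X\succ0$ we have $f(X)=\Pr[\operatorname{Poi}(r\operatorname{Tr}X)\ge s]\cdot\operatorname{acc}(X/\operatorname{Tr}X)$.

If $H\succeq0$ and $\operatorname{Tr}H\ge d/2$, the Poisson mean is at least $2s$. Adding $d^{-2}I$ moves the normalized state by $O(d^{-2})$ in trace distance, and $s=o(d^2)$. Thus, uniformly over such $H$,

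$$g(H)=\operatorname{acc}(H/\operatorname{Tr}H)+o(1).\tag{2}$$

We regard the derivative $D^jf(X)$ as a complex-linear functional on $j$-fold tensors of matrices. The next claim is a higher-order Cramér–Rao (Bhattacharyya-type) inequality, proved using coherent states.

**Claim 4.5.** *For $X\succ0$ and every $j$-fold tensor $\xi$,*

$$|D^jf(X)[\xi]|\le\sqrt{j!}\,(\zeta\sqrt d)^j\,\big\|\xi\,(X^{-1/2})^{\otimes j}\big\|_F.$$

*Proof.* Let $S=X^{1/2}$. For a matrix $Y$, define the vector

$$\phi(Y)=e^{-r\operatorname{Tr}X/2-r\operatorname{Tr}(YS)}\bigoplus_{n\ge0}\sqrt{r^n/n!}\,(S+Y)^{\otimes n},$$

where each summand carries the Frobenius inner product. Let $\mathbf A$ be the contraction that multiplies the $n$-th summand on the left by $A_n$. Summing the series gives

$$f(X+YS)=\langle\phi(0),\mathbf A\phi(Y)\rangle,\qquad\langle\phi(Y'),\phi(Y)\rangle=e^{r\langle Y',Y\rangle}.$$

The second identity gives $\|\phi(0)\|=1$. Differentiating it gives

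$$\big\langle D^j\phi(0)[Y'_1,\dots,Y'_j],\,D^j\phi(0)[Y_1,\dots,Y_j]\big\rangle=r^j\sum_{\pi\in S_j}\prod_i\langle Y'_i,Y_{\pi(i)}\rangle.$$

So the Gram operator of $D^j\phi(0)$ is $r^j$ times a sum of $j!$ permutation operators, and $\|D^j\phi(0)\|\le\sqrt{j!\,r^j}$. Now differentiate the first identity and apply Cauchy–Schwarz. ∎

The following estimate is the core of the proof.

**Claim 4.6** (The verifier sees only low moments). *Fix a constant $B$. Let $H\succeq0$ satisfy $\|H\|\le B$ and $\operatorname{Tr}H\ge d/2$. Let $\Delta$ be Hermitian, with rank and norm at most $B$, and suppose $\Delta H^aW=0$ for $0\le a<L$. Then, for large $d$:*

1. *$|Dg(H)[\Delta]|=O(\zeta)$.*
2. *If also $\operatorname{Tr}(H^a\Delta)=0$ for $0\le a\le k-2$, then $|Dg(H)[\Delta]|=O(\zeta^k)$.*

*The implied constants depend only on $k$ and $B$.*

*Proof.* Put $X=H+d^{-2}I$. By the binomial theorem, the hypotheses involving powers of $H$ also hold for $X$. All derivatives below are evaluated at $X$.

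*The invariance identity.* The function $f$ is invariant under conjugation by unitaries fixing $W$ pointwise. Hence $Df(Y)[[Q,Y]]=0$ for every matrix $Y$ and every anti-Hermitian $Q$ supported on $W^\perp$. By complex linearity this holds for every $Q$ supported on $W^\perp$. Differentiating in $Y$ gives

$$D^{n+1}f\big[[Q,X],Z_1,\dots,Z_n\big]+\sum_{i=1}^nD^nf\big[Z_1,\dots,[Q,Z_i],\dots,Z_n\big]=0.\tag{3}$$

*Auxiliary directions.* Let $\mathcal U$ be the range of $\Delta$. By hypothesis, $X^a\mathcal U\perp W$ for $a<L$. Let $V_0$ be the span of the eigenvectors of $X$ with eigenvalue at least $1/4$. The trace and norm bounds give $\dim V_0\ge d/(4B+4)$.

Let $V$ consist of the vectors in $V_0$ orthogonal to $W$ and to $X^a\mathcal U$ for all $a\le L$. Then $\dim V=\Omega(d)$. Choose $L$ disjoint subsets of an orthonormal basis of $V$, each of size $\Omega(d)$. Draw $e_1,\dots,e_L$ independently, with $e_i$ uniform in the $i$-th subset.

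*A recursion.* Write $\Delta$ as a sum of at most $B$ terms $|u\rangle\langle v|$, where $u\in\mathcal U$ is a unit vector and $\|v\|\le B$. Fix one term. For $\omega\in\{0,1\}^j$, put

$$b_0=v,\qquad b_i=X^{\omega_i}e_i\quad(1\le i\le j),\qquad Z_i=|e_i\rangle\langle b_{i-1}|.$$

Define, for $j\le L$ and $j<L$ respectively,

$$\begin{aligned}T_\omega(w)&=\mathbb E\,D^{j+1}f\big[\,|w\rangle\langle b_j|,Z_1,\dots,Z_j\big],\\ \Gamma_\omega&=\mathbb E\,D^{j+1}f\big[\,|e_1\rangle\langle e_{j+1}|,Z_2,\dots,Z_{j+1}\big].\end{aligned}$$

For the empty string, $T_\emptyset(u)=Df[|u\rangle\langle v|]$. The number $\Gamma_\omega$ does not involve $b_0$, so it is the same for all terms of $\Delta$.

Let $j<L$ and $w=X^au$ with $a\le j$. The matrix $Q=|w\rangle\langle e_{j+1}|$ is supported on $W^\perp$. For $1\le i\le j+1$, the choice of $V$ gives

$$[Q,Z_i]=\mathbf 1_{i=j+1}\,|w\rangle\langle b_j|-\mathbf 1_{i=1}\,\langle v|w\rangle\,|e_1\rangle\langle e_{j+1}|.$$

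Also $[Q,X]=|w\rangle\langle Xe_{j+1}|-|Xw\rangle\langle e_{j+1}|$. Substitute these into (3) with $n=j+1$, use the symmetry of derivatives, and take expectations:

$$T_\omega(w)=\langle v|w\rangle\,\Gamma_\omega+T_{\omega0}(Xw)-T_{\omega1}(w).$$

Let $|\omega|$ be the number of ones in $\omega$. Iterating $L$ times gives

$$\begin{aligned}Df[|u\rangle\langle v|]={}&\sum_{j<L}\ \sum_{\omega\in\{0,1\}^j}(-1)^{|\omega|}\langle v|X^{j-|\omega|}|u\rangle\,\Gamma_\omega\\&+\sum_{\omega\in\{0,1\}^L}(-1)^{|\omega|}\,T_\omega(X^{L-|\omega|}u).\end{aligned}\tag{4}$$

*Bounding the terms.* The tensor defining $\Gamma_\omega$ is an average over $\Omega(d^{j+1})$ tuples $(e_1,\dots,e_{j+1})$. Multiply each tensor factor on the right by $X^{-1/2}$. Every term then has norm $O(1)$, because its bra vectors lie in $V_0$. Distinct tuples give orthogonal terms, because their ket vectors are orthogonal in some factor. The average therefore has norm $O(d^{-(j+1)/2})$, and Claim 4.5 yields

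$$|\Gamma_\omega|=O(\zeta^{j+1}).$$

For $\omega\in\{0,1\}^L$, the same reasoning applies to $T_\omega$, with $L$ averaged kets. The only bra that may lie outside $V_0$ is $v$, and $\|X^{-1/2}v\|\le Bd$. So each term in the last sum of (4) is

$$O\big((\zeta\sqrt d)^{L+1}\cdot d^{-L/2}\cdot d\big)=O(\zeta^{3k+1}d^{3/2})=O(\zeta^k).$$

Summing (4) over the terms of $\Delta$, we obtain

$$Dg(H)[\Delta]=\sum_{j\le k-2}\ \sum_{\omega\in\{0,1\}^j}(-1)^{|\omega|}\operatorname{Tr}(X^{j-|\omega|}\Delta)\,\Gamma_\omega+O(\zeta^k).$$

Both conclusions follow. ∎

We next integrate this estimate. Say that $H$ and $H'$ *agree on $W$* if $H^aw=(H')^aw$ for all $w\in W$ and $a\le L$. By induction on $a$, this is equivalent to $(H-H')H^aW=0$ for all $a<L$. In particular, the matrices that agree with a given one form an affine space.

Write $\mathbf p(G)=(\operatorname{Tr}G,\dots,\operatorname{Tr}G^{k-1})$. On $\mathbb R^{k-1}$ we use the maximum norm.

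**Definition 4.7.** A *$B$-chain* is a sequence $G_0,\dots,G_N\succeq0$, with $N\le d$, whose members agree on $W$ and satisfy

$$\|G_i\|\le B,\quad\operatorname{Tr}G_i\ge d/2,\quad\operatorname{rank}(G_i-G_{i-1})\le B,\quad\|\mathbf p(G_i)-\mathbf p(G_0)\|\le B.$$

**Claim 4.8** (Chains are invisible).

1. *Suppose $H,H'\succeq0$ agree on $W$, have norm $O(1)$ and trace at least $d/2$, and differ by a matrix of rank $O(1)$. Then $g(H)-g(H')=o(1)$.*
2. *For every $B$ there is $M=M(k,B)$ with the following property. If all members of a $B$-chain vanish on a common $M$-dimensional subspace $\mathcal R\perp W$, then $g(G_N)-g(G_0)=o(1)$.*

*Proof.* For the first part, integrate Claim 4.6(1) along the segment from $H$ to $H'$.

For the second, interpolate the chain linearly to a path $G(x)$, $x\in[0,N]$. Put $z(x)=\mathbf p(G(x))-\mathbf p(G_0)$. Both $z$ and its derivative are bounded by a constant $B'=B'(k,B)$.

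The map $y\mapsto\mathbf p(\operatorname{diag}y)$ on $\mathbb R^{k-1}$ has an invertible Jacobian at $y^*=(1,\dots,k-1)$, by the Vandermonde determinant. It therefore has a smooth local inverse $\psi$, with positive coordinates, on a closed ball of some radius $\delta_0>0$ around $z^*=\mathbf p(\operatorname{diag}y^*)$.

Let $M'=\lceil B'/\delta_0\rceil$ and $M=(k-1)M'$. On $\mathcal R\oplus\mathcal R^\perp$, define

$$H(x)=\Big(\operatorname{diag}\psi\big(z^*-z(x)/M'\big)\otimes I_{M'}\Big)\oplus G(x)|_{\mathcal R^\perp}.$$

Then $\mathbf p(H(x))=M'z^*+\mathbf p(G_0)$ is constant. Hence $\operatorname{Tr}(H^a\dot H)=0$ for $a\le k-2$ at all non-integer $x$. The matrices $H(x)$ agree on $W$ and have norm $O(1)$, and $\dot H$ has rank and norm $O(1)$. Claim 4.6(2) gives

$$|g(H(N))-g(H(0))|=O(d\zeta^k)=o(1).$$

Finally, the first part lets us replace $H(0)$ by $G_0$ and $H(N)$ by $G_N$. ∎

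It remains to build a chain from $d\rho$ to a no-instance. We use the following claim, proved in Appendix A. Write $\mathbf m=(m_1(\mu),\dots,m_{k-1}(\mu))$.

**Claim 4.9.** *Every weak neighborhood of $\nu$ contains a finitely supported probability measure that has at least $k$ atoms and moment vector exactly $\mathbf m$.*

Fix $\eta>0$. Take such a measure $\nu_0$ within Prokhorov distance $\eta$ of $\nu$, and let $\mathcal Y$ be its support. Since $|\mathcal Y|\ge k$, there is a linear map $z\mapsto\kappa(z)$ from $\mathbb R^{k-1}$ to signed measures on $\mathcal Y$, such that $\kappa(z)$ has total mass zero and moment vector $z$.

Choose $\delta>0$ so that, whenever $\|z\|\le\delta$, the measure $\nu_0+\kappa(z)$ is nonnegative and within total variation distance $\eta$ of $\nu_0$. Put $\chi(x)=(x,\dots,x^{k-1})$. Partition $[0,C]$ into $J$ intervals on each of which $\chi$ varies by at most $\delta/8$. Set $i_0=\lceil2J^2C^k/\delta\rceil$.

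> **Construction 4.10: The chain, with a constant parameter $M$**
>
> 1. **Protect $W$.** Let $H=d\rho$, and let $V_b$ be its spectral subspace for the $b$-th interval. Let $K_b$ be the projection onto $V_b$ of $W+HW+\dots+H^LW$. Put $K=\bigoplus_bK_b$, so $\dim K=o(d)$.
> 2. **Reserve a subspace.** For each $b$, choose an orthonormal basis of the complement of $K_b$ in $V_b$. Set aside any $M$ of these vectors, and call their span $\mathcal R$. There remain $N=d-o(d)$ vectors, of which $N_b$ lie in $V_b$.
> 3. **Order the rest.** Give the $\ell$-th remaining vector of $V_b$ the label $\ell/N_b$. Sort all remaining vectors by label, obtaining $u_1,\dots,u_N$.
> 4. **Remove.** Let $H_i=P_iHP_i$, where $P_i$ projects onto the orthogonal complement of $\mathcal R+\operatorname{span}(u_1,\dots,u_i)$. Put $z_i=\mathbf p(H_0)-\mathbf p(H_i)$.
> 5. **Refill.** For $i\ge i_0$, round the weights of $i\nu_0+\kappa(z_i-i\mathbf m)$ up or down to integers with sum $i$. This defines a multiset of $i$ values in $\mathcal Y$. For $i<i_0$, use $i$ zeros. Let $D_i$ be diagonal on $u_1,\dots,u_i$ with these values, and zero elsewhere. Place the values so as to change as few entries of $D_{i-1}$ as possible.
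> 6. **Output** $G_i=H_i+D_i$ for $0\le i\le N$.

**Claim 4.11.** *There is a constant $B$, independent of $M$, such that for every $M$ and all large $d$ the construction is well defined and outputs a $B$-chain. Its members vanish on $\mathcal R$ and agree with $H$ on $W$.*

*Proof.* Pick a point $x_b$ in the $b$-th interval. The range of $P_i$ is a direct sum of subspaces of the $V_b$. On this range $H_i$ is block diagonal, and the eigenvalues of its $b$-th block lie in the $b$-th interval.

Suppose $u_i\in V_b$. Step $i$ compresses the $b$-th block by one dimension. By Cauchy interlacing, the trace of its $j$-th power drops by an amount between the $j$-th powers of its smallest and largest eigenvalues. Thus

$$\|z_i-z_{i-1}-\chi(x_b)\|\le\delta/8.$$

If $u_i$ has label $\theta$, then the number of $u_1,\dots,u_i$ in any $V_b$ lies in $[\theta N_b-1,\theta N_b]$. Summing over $b$ shows that this number is within $J$ of $iN_b/N$. Moreover, $N_b/N=\dim V_b/d+o(1)$, so $\sum_b(N_b/N)\chi(x_b)$ is within $\delta/8+o(1)$ of $\mathbf m$. For large $d$ we get

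$$\|z_i-i\mathbf m\|\le\delta i/2+J^2C^k,\tag{5}$$

which is at most $\delta i$ for $i\ge i_0$. So the measure in Step 5 is nonnegative. Its mass is $i$ and its moment vector is $z_i$.

Rounding changes each weight by less than one. Hence $\mathbf p(G_i)-\mathbf p(G_0)=\mathbf p(D_i)-z_i$ is bounded for $i\ge i_0$. For $i<i_0$ its norm is at most $i_0C^k$. Since $\operatorname{Tr}G_0\ge d-CM$, all the traces are $d+O(1)$, and so at least $d/2$ for large $d$.

The increments $z_i-z_{i-1}$ are bounded. So consecutive multisets differ in boundedly many elements, and $D_i-D_{i-1}$ has bounded rank. Also $\operatorname{rank}(H_i-H_{i-1})\le2$ and $\|G_i\|\le\max(C,\max\mathcal Y)$. The bounds on rank, norm and $\mathbf p(G_i)-\mathbf p(G_0)$ do not involve $M$.

Finally, let $w\in W$ and $a<L$. Both $H^aw$ and $H^{a+1}w$ lie in $K$. The projector $P_i$ fixes $K$ and $D_i$ vanishes on it, so $G_iH^aw=H^{a+1}w$. Thus $G_i$ agrees with $H$ on $W$. It vanishes on $\mathcal R$ by construction. ∎

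*Proof of Theorem 4.2.* Take $B$ from Claim 4.11, and then $M$ from Claim 4.8. We have $\mathcal R\perp W$ because $W\subseteq K$. The matrix $H-G_0$ has rank at most $2M$, so the two parts of Claim 4.8 give $g(G_N)=g(H)+o(1)$. By (2), the state $\sigma=G_N/\operatorname{Tr}G_N$ satisfies $\operatorname{acc}(\sigma)\ge0.6$ for large $d$.

All but $o(d)$ eigenvalues of $G_N$ are the values inserted in Step 5. By (5), their empirical distribution is within $\eta+o(1)$ of $\nu_0$. Since $\operatorname{Tr}G_N=d+O(1)$, the Prokhorov distance from $\mu_\sigma$ to $\nu$ is at most $3\eta$ for large $d$.

This holds for every fixed $\eta$. Letting $\eta$ tend to zero sufficiently slowly gives states $\sigma_d$ with $\mu_{\sigma_d}\to\nu$ and $\operatorname{acc}(\sigma_d)\ge0.6$. They eventually lie in $\mathtt{NO}_d$, which contradicts soundness. ∎

### 4.1 All Bounded Spectral Properties

**Proving Theorem 1.2.** Suppose that no $c$ works, and take counterexamples with $c\to0$. Each has $t\ge1$, since a verifier can simulate a prover that has no copies. Hence the dimensions tend to infinity.

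Along an infinite set of dimensions we therefore have $C$-bounded spectral properties $\Pi_d$ and proof systems for distance $\varepsilon$ with $t=o(d^2)$ and $s=o(q)$. Here $q>0$ is the copy complexity of testing $\Pi_d$ at distance $\varepsilon+\eta$. Let $\Phi_d$ be the set of $(\varepsilon+\eta)$-far states. Both $\Pi_d$ and $\Phi_d$ are nonempty because $q>0$. Define

$$\operatorname{gap}_j(d)=\inf_{\rho\in\Pi_d,\ \sigma\in\Phi_d}\ \max_{1\le a\le j}|m_a(\rho)-m_a(\sigma)|.$$

*Some gap does not tend to zero.* Otherwise, a diagonal argument gives $\rho_d\in\Pi_d$ and $\sigma_d\in\Phi_d$ with $m_a(\rho_d)-m_a(\sigma_d)\to0$ for every $a$. Along a subsequence, $\mu_{\rho_d}$ converges to a measure on $[0,C]$. By the method of moments, $\mu_{\sigma_d}$ has the same limit. By (1), the distance from $\sigma_d$ to $\Pi_d$ tends to zero, a contradiction.

Let $k$ be the least index for which $\operatorname{gap}_k$ does not tend to zero. Then $k\ge2$, since $\operatorname{gap}_1=0$. Pass to a subsequence on which $\operatorname{gap}_k\ge\beta$, for a constant $\beta\in(0,1]$.

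*A tester.* Estimate $m_2,\dots,m_k$ with relative error $\beta/(6C^k+6)$, using Fact 3.4. Accept if some member of $\Pi_d$ has all these moments within $\beta/3$ of the estimates.

Suppose the estimates have the stated accuracy. Then members of $\Pi_d$ are accepted. An accepted state has moments at most $2(C^k+1)$, so its estimation errors are at most $\beta/3$. Its moments are then within $2\beta/3$ of those of a member, so it is not in $\Phi_d$. Thus $q=O(d^{2-2/k})$, and $s=o(d^{2-2/k})$.

*A hard pair.* Since $\operatorname{gap}_{k-1}\to0$, there are $\rho_d\in\Pi_d$ and $\sigma_d\in\Phi_d$ whose first $k-1$ moments differ by $o(1)$. Measures of mean one are tight, so along a further subsequence $\mu_{\rho_d}\to\mu$ and $\mu_{\sigma_d}\to\nu$.

Uniform integrability gives $m_a(\nu)=m_a(\mu)$ for $a\le k-2$. Fatou's lemma gives $m_{k-1}(\nu)\le m_{k-1}(\mu)$. Equation (1) rules out $\nu=\mu$, as above. So $\nu$ imitates $\mu$ below order $k$.

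Let $\sigma'_d$ be any states with $\mu_{\sigma'_d}\to\nu$. For $\rho\in\Pi_d$, the integrand in (1) vanishes beyond $C$. Hence the distances of $\sigma_d$ and $\sigma'_d$ from $\Pi_d$ differ by at most

$$\int_0^C\big|\mu_{\sigma_d}(x,\infty)-\mu_{\sigma'_d}(x,\infty)\big|\,dx=o(1).$$

So $\sigma'_d$ is eventually $\varepsilon$-far from $\Pi_d$. Both hypotheses of Theorem 4.2 hold, and we have a contradiction. ∎

### 4.2 Natural Properties

**Proving Theorem 1.1.** The tester is the quantum version of the one in [BC17]. It estimates $m_3/m_2^2$ with $O(d^{4/3})$ copies. This ratio is $1$ for flat states.

Conversely, suppose the ratio is at most $1+\beta$. The eigenvalues $p_i$ and $y=\operatorname{Tr}\rho^2$ then satisfy $\sum_ip_i(p_i/y-1)^2\le\beta$. By Chebyshev's inequality, all but $\beta^{1/3}$ of the trace comes from eigenvalues in $(1\pm\beta^{1/3})y$. So $\rho$ is $O(\beta^{1/3})$-close to flat, and a small constant $\beta$ suffices.

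For the lower bound we use the pair from [HR25, footnote 4]. Writing $\delta_x$ for a point mass,

$$\mu=\tfrac12\delta_0+\tfrac12\delta_2,\qquad\nu=\tfrac13\delta_0+\tfrac12\delta_1+\tfrac16\delta_3.$$

Their first two moments agree, and flat states of rank $\lceil d/2\rceil$ have limit $\mu$. The spectral measure of any flat state has at most two atoms, so some atom of $\nu$ is at distance at least $1/2$ from its support. Its $W_1$ distance from $\nu$ is thus at least $1/12$. By (1), states with limit $\nu$ are $(1/24-o(1))$-far from flat. Apply Theorem 4.2 with $k=3$. ∎

**Proving Theorem 1.3.** Suppose $m_k(\sigma)\le\alpha+(\alpha-1)\varepsilon/2$. By convexity, $(1-\varepsilon/2)\sigma+(\varepsilon/2)I/d$ has the property, so $\sigma$ is not $\varepsilon$-far. Fact 3.4 therefore gives the tester.

For the lower bound, we first find a finitely supported probability measure with mean one, at least $k+1$ atoms, and $k$-th moment exactly $\alpha$. Mix $\delta_1$ with a little of the uniform measure on $\{0,2/k,\dots,2\}$, keeping the $k$-th moment below $\alpha$. Then mix in the appropriate amount of

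$$\varphi_h=(1-1/h)\delta_0+(1/h)\delta_h,\qquad\text{where }h^{k-1}>\alpha.$$

On these atoms there is a signed measure whose moments of orders $0,\dots,k-1$ vanish and whose $k$-th moment is positive. Subtracting and adding a small multiple of it gives probability measures $\mu$ and $\nu$. They have equal lower moments, and $m_k(\mu)<\alpha<m_k(\nu)$.

The discretizations of $\mu$ eventually have the property. Since $m_k$ is lower semicontinuous, $\nu$ has some positive $W_1$ distance $2\varepsilon_0$ from the set of probability measures with $m_k\le\alpha$. By (1), Theorem 4.2 applies for every $\varepsilon<\varepsilon_0$. ∎

**Proving Theorem 1.4.** Choose $k\ge3$ with $2/k\le\gamma$. In each case we name two distinct measures $\mu_*,\nu_*$. Claim A.1 replaces them by arbitrarily close, compactly supported measures $\mu\ne\nu$ whose first $k-1$ moments agree. We then apply Theorem 4.2 to the discretizations of $\mu$.

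1. *Entropy.* The entropy of $\rho$ is $\log d-\int x\log x\,d\mu_\rho$. Take $\mu_*=\delta_1$ and $\nu_*=\varphi_h$ with $\log h>b$. The second moments in Claim A.1 stay bounded, so we can ensure $\int x\log x\,d\mu<a$ and $\int x\log x\,d\nu>b$. The first inequality gives hypothesis 1. The second gives hypothesis 2, by lower semicontinuity.

2. *Rank.* Take $\mu_*=\varphi_h$ with $1/h<a$, and $\nu_*=\delta_1$. We can ensure $\mu(\{0\})>1-a$ and $\frac12W_1(\nu,\delta_1)<1-a-b$. The first inequality gives hypothesis 1. The second gives hypothesis 2, because $I/d$ is $(1-a)$-far from every state of rank at most $ad$.

3. *Distance.* Pass to a subsequence on which the two assumed sequences of $C$-bounded states have limits $\mu_*$ and $\nu_*$. These are distinct by (1). We can ensure $\frac12W_1(\mu,\mu_*)<a$ and $\frac12W_1(\nu,\nu_*)<b'-b$. Both hypotheses follow from (1) and the triangle inequality. ∎

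**Proving Corollary 1.6.** Fact 3.4 gives the upper bound. For the lower bound, suppose a tester uses $s=o(d^{2-2/k})$ copies. Average it over rotations and define $g$ as above, with $W=0$.

After scaling by $d$, the two states consist of $d/h$ blocks $h\operatorname{diag}(x)$ and $h\operatorname{diag}(y)$ respectively. Set a sufficiently large constant number of blocks to zero in both. This changes $g$ by $o(1)$, by Claim 4.8(1). Replacing the other blocks one at a time gives a $B$-chain, with $B$ depending only on $h$. By Claim 4.8(2) and (2), the two acceptance probabilities differ by $o(1)$. ∎

**Proving Proposition 1.5.** We use two known algorithms. With $O(d/\beta^2)$ copies one can estimate a state to Frobenius error $\beta$ [OW16]. With $O(1/\beta^2)$ copies of each of two states one can distinguish Frobenius distance at most $\beta/2$ from distance greater than $\beta$ [BOW19]. Both succeed with probability $0.9$.

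Put $\beta=\varepsilon/\sqrt d$, and fix a finite $\beta/8$-net inside the property. The prover estimates $\rho$ to error $\beta/8$ and names the net point $\rho'$ nearest to its estimate. The verifier prepares copies of $\rho'$ and runs the second algorithm. If the prover is honest and its estimate is accurate, then $\|\rho-\rho'\|_F\le\beta/2$. If $\rho$ is $\varepsilon$-far, then every net point has Frobenius distance at least $2\beta$ from it.

For rank, the verifier instead estimates the weight of $\rho$ outside the support of $\rho'$. In the honest case this weight is at most $\delta_{\rm tr}(\rho,\rho')\le\varepsilon/4$. For an $\varepsilon$-far state it is at least $\varepsilon$, since otherwise truncating its spectrum would give a closer state of the allowed rank. So $O(1)$ copies suffice. ∎

**Remark 4.12** (Boundedness cannot be dropped). Consider flat states of rank $n$, where $n=\Theta(\sqrt d)$ is a multiple of $3$. If $\rho'$ has rank $n$, then $\delta_{\rm tr}(\rho,\rho')\le\sqrt n\,\|\rho-\rho'\|_F$. So the protocol above works with $\beta=\varepsilon/(2\sqrt n)$, giving $t=O(d^{3/2})$ and $s=O(n)$.

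Testing this property at small constant distance needs $\Omega(n^{4/3})$ copies. To see this, apply Corollary 1.6 inside a subspace of dimension $2n$, with $x=\frac16(2,2,2,0,0,0)$ and $y=\frac16(3,1,1,1,0,0)$.

## A Two Facts About Moments

**Exact matching near an imitator.** The first step below is the classical observation that a boundary point of a moment space has a unique representing measure [KS66].

*Proof of Claim 4.9.* Let $\mathcal M$ be the convex hull of $\{\chi(x):x\ge0\}$. We first show that $\mathbf m$ lies in its interior.

If not, a separating or supporting hyperplane gives a nonzero vector $v$ such that the polynomial $Q(x)=\langle v,\chi(x)-\mathbf m\rangle$ is nonnegative on $[0,\infty)$. Then $v_{k-1}\ge0$, and

$$\int Q\,d\mu=0,\qquad\int Q\,d\nu=v_{k-1}\big(m_{k-1}(\nu)-m_{k-1}(\mu)\big)\le0.$$

Both measures are therefore supported on the at most $k-1$ zeros of $Q$. Their moments of orders $0,\dots,k-2$ agree, so the Vandermonde determinant forces $\mu=\nu$. This contradicts Definition 4.1.

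Next, push $\nu$ forward under $x\mapsto\min(\lfloor nx\rfloor/n,\,n)$. Mix in an atom at $n$ with weight $(m_{k-1}(\mu)-m_{k-1}(\nu))/n^{k-1}$, and the uniform measure on $\{1,\dots,k\}$ with weight $1/n$. For large $n$ this gives finitely supported probability measures $\nu_n\to\nu$, each with at least $k$ atoms. Their moment vectors $\mathbf m_n$ tend to $\mathbf m$.

Fix a small $\theta>0$. The vector $(\mathbf m-(1-\theta)\mathbf m_n)/\theta$ tends to $\mathbf m$, so it lies in $\mathcal M$ for large $n$. It is then the moment vector of a finitely supported probability measure $\nu'$. The measure $(1-\theta)\nu_n+\theta\nu'$ has moment vector $\mathbf m$, and is within Prokhorov distance $\theta+o(1)$ of $\nu$. ∎

**Hiding moments behind a few large eigenvalues.** It is familiar that heavy elements can mask the moments of light ones; see, for example, the discussion in [PTTW25]. We need the following exact form.

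**Claim A.1.** *Let $k\ge3$, and let $\mu_*,\nu_*$ be compactly supported probability measures of mean one. There are compactly supported probability measures $\mu_n\to\mu_*$ and $\nu_n\to\nu_*$ of mean one, with uniformly bounded second moments, such that $m_j(\mu_n)=m_j(\nu_n)$ for all $j\le k-1$. Moreover, $\mu_n(\{0\})\to\mu_*(\{0\})$.*

*Proof.* For $n\ge2$, let $w$ be the signed measure on the $k$ points $0,1,n,2n,\dots,(k-2)n$ whose moments of orders $0,\dots,k-1$ equal those of $\mu_*-\nu_*$. Integrating $x^{a+1}(x-1)$ for $0\le a\le k-3$ gives

$$\sum_{\ell=1}^{k-2}\big[w(\ell n)\,\ell n\,(\ell n-1)\big]\,\ell^a=O(n^{-a}).$$

This is a fixed invertible Vandermonde system in the bracketed quantities. Hence $w(\ell n)=O(n^{-2})$. The moments of $w$ of orders zero and one vanish, so $w(1)$ and $w(0)$ are $O(1/n)$.

Write $w=w_+-w_-$ for its positive and negative parts. The positive measures $\mu_*+w_-$ and $\nu_*+w_+$ have equal moments of orders $0,\dots,k-1$. Their common mass and common first moment are $1+O(1/n)$, and their second moment is $O(1)$. Divide both by their mass, and rescale the axis to make the mean one. The resulting measures have all the stated properties. ∎
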